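# How Fair Can a Stable Federation Be? Exact Egalitarian Fairness Bounds in Federated Learning Under Altruistic Behaviors

Claude

*Autonomous unpublished manuscript*

## Abstract

Egalitarian fairness in federated learning (FL) asks that clients obtain similar errors, but the clients who pay for it may leave. Gao et al. (NeurIPS 2024) proposed bounds on the error ratio that a core-stable federation can reach under five selfish or altruistic behaviors. We show that these bounds can be beaten on some instances and are unattainable on others. We then determine the optimum exactly when aggregation weights may depend on the recipient. The result holds for arbitrary dataset sizes, friend networks and mixtures of behaviors. For friendly welfare altruists who care about the smallest client, we also find its exact worst case, which yields a sharp threshold for stable equality of errors. Finally, suppose that selfish clients must share one model. Under the size assumption of Gao et al., the worst-case optimum is exactly $(3\kappa+1)/(\kappa+3)$, where $\kappa$ is the ratio of the largest dataset size to the smallest.

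## 1 Introduction

Size-weighted averaging gives the lowest errors to the clients with the most data. A fair FL framework narrows this gap, usually at their expense. If it goes too far, some group prefers to train separately and the federation loses core stability.

Gao, Wang, Zhao, Yao and Wei [1] studied this tension for clients who may care about their friends. Their main result, Propositions 2–6, gives a fairness bound for each of five behaviors, assuming that no dataset is larger than the noise-to-heterogeneity ratio $\mu_e/\sigma^2$. The derivation holds the largest error at its FedAvg value and does not construct models that meet the bounds. This leaves three questions. *What is the true optimum? Which aggregation rule attains it? How much altruism makes equal errors stable in every federation?*

**Our contributions.** Suppose that every dataset has size at most $c\,\mu_e/\sigma^2$, and let $w$ be the weight that a friendly altruist puts on its own error.

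- **The exact bound (Theorem 1).** We give a necessary and sufficient condition for a fairness level to be compatible with stability, together with explicit optimal weights. It covers every $c$ and all continuous monotone utilities. For selfish and for purely welfare altruistic clients, the optimum is strictly below the bound of [1] whenever that bound exceeds 1.
- **The exact worst case (Theorem 2).** For friendly welfare altruists who are friends with the smallest client, the worst case is $\max\{1,\Phi\}$, where $\Phi\in(c,1+2c]$ solves
$$w(1+2c-\Phi)^2=4(1-w)(1+c)\,\Phi(\Phi-c).$$
Stable equality is guaranteed exactly when $w\le1-c^2$. We also find the corresponding threshold for equal altruism.
- **Computation.** For selfish clients, $2N-2$ coalitions determine the optimum. For altruists, computing it is NP-hard.
- **One global model (Theorem 3, Proposition 4).** The results above allow different clients to receive different averages. Without this freedom we still obtain a tight worst-case bound, and a sharp range of dataset sizes in which equal errors are stable.

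## 2 Related work

**Stability and fairness in FL.** Donahue and Kleinberg introduced the error model and derived each client's best aggregation weights [2]. They proved that FedAvg is core-stable for selfish clients when $c\le1$ [3]. They also proved a tight bound of $2c+1$ on the error ratio of FedAvg and of individually optimal weights [4]. Those results describe fixed rules, whereas we optimize the rule subject to stability. The closest work is [1], from which we take the question, the game and the five behaviors.

Several of our ingredients are known. Interpolating between common and personal models appears in [2, 5]. Inverse-variance weights are standard in random-effects meta-analysis [6]. Erraji et al. [7] observe that equal losses cannot lie below the largest individually optimal loss, and the lower bound in Theorem 1 extends this observation to ratios above 1.

**Altruism in game theory.** Nguyen et al. [8] introduced altruistic hedonic games, and Kerkmann and Rothe [9] let players care about friends in other coalitions. Verifying core stability is coNP-complete in several altruistic hedonic games [10]. Preferences there are built from counts of friends and enemies, so our hardness result needs its own reduction.

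## 3 Preliminaries

**Model and assumptions.** The grand coalition $\pi_g=\{1,\dots,N\}$, $N\ge2$, has dataset sizes $n_1\ge\dots\ge n_N$. We write $l=1$ for the largest client and $m=N$ for the smallest. The *smallest member* of a coalition is the one with the highest index.

The true means $\theta_i$ are i.i.d. with variance $\sigma^2>0$, the expected sampling variance is $\mu_e>0$, and $\hat\theta_i$ is the local sample mean. Errors are mean squared errors in units of $\sigma^2$. Put
$$x_i=\frac{n_i\sigma^2}{\mu_e},\quad h_i=\frac{x_i}{1+x_i},\quad X_S=\sum_{i\in S}x_i,\quad H_S=\sum_{i\in S}h_i,\quad r_S=\frac{\sum_{i\in S}x_i^2}{X_S},\quad H=H_{\pi_g}.$$
We call $x_i$ the size of client $i$. The assumption of [1] is $x_l\le1$. Sizes with rational ratios arise from integer $n_i$, and all our constructions can be chosen in this way.

**Lemma 1** ([2]; see also Lemma 2 in [4]). *If $\sum_jv_j=1$, the model $\sum_jv_j\hat\theta_j$ gives client $i$ the error*
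$$E_i(v)=1-2v_i+\sum_j\frac{v_j^2}{h_j}=b_i+\sum_j\frac{(v_j-v^i_j)^2}{h_j},\tag{1}$$
*where*
$$v^i_j=h_j\Big(\mathbf 1_{j=i}+\frac{1-h_i}{H}\Big),\qquad b_i=1-h_i+\frac{(1-h_i)^2}{H}.$$

The second form in (1) follows by completing the square. Thus $b_i$ is the least error available to client $i$, and $b_l\le\dots\le b_m$. FedAvg on a coalition $S$ uses the weights $x_j/X_S$ and gives
$$err_i(S)=1+\frac{1+r_S-2x_i}{X_S}.\tag{2}$$

An *outcome* assigns a probability vector of weights to each client. We identify it with its error vector $e$. It is a *global model* if all clients receive the same weights.

**Fairness definition.** We use the ratio from [4], which is also the quantity computed in Section 5.1 of [1].

**Definition 1** (Egalitarian fairness). *An outcome is $\lambda$-fair if $\max_ie_i\le\lambda\min_ie_i$. It is strictly fair if this holds with $\lambda=1$.*

## 4 Game model

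If a nonempty proper coalition $S$ leaves, then $S$ and its complement $C=\pi_g\setminus S$ each run FedAvg. Let $d^S$ be the resulting error vector. Client $i$ minimizes a utility $u_i(e)$ that is continuous and nondecreasing in every coordinate.

**Definition 2** (Core stability). *An outcome $e$ is core-stable if every nonempty $S\subsetneq\pi_g$ has a member $i$ with $u_i(e)\le u_i(d^S)$.*

This is the criterion used in the proofs of [1]. Below, a leaving coalition $S$ is always nonempty and proper. All proofs are in the Appendix.

### 4.1 Client behavior

Let $F_i\not\ni i$ be the friends of $i$, and put $F_i^+=F_i\cup\{i\}$. Pure altruists have at least one friend. The five behaviors are as follows, with selfishness degree $w\in(0,1)$.

| Behavior | $u_i(e)$ |
|---|---|
| Purely selfish | $e_i$ |
| Purely welfare altruistic | $\max_{j\in F_i}e_j$ |
| Purely equal altruistic | $\operatorname{mean}_{j\in F_i}e_j$ |
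| Friendly welfare altruistic | $we_i+(1-w)\max_{j\in F_i^+}e_j$ |
| Friendly equal altruistic | $we_i+(1-w)\operatorname{mean}_{j\in F_i^+}e_j$ |

Welfare altruism concerns the worst-off friend, so it is a maximum of errors, as in the appendix of [1].

### 4.2 Global models vs. client-specific models

Corollary 1 of [1] states that the grand coalition remains stable for altruists when $x_l\le1$. For arbitrary networks the correct threshold is $1/3$.

**Proposition 1** (Appendix A.2). *If $x_l\le1/3$, FedAvg is core-stable for all utilities. For every $c>1/3$, some federation of pure altruists with $x_l=c$ has no core-stable global model.*

A bound that covers all behaviors and networks must therefore allow client-specific models. We return to global models in Section 5.4.

## 5 Egalitarian fairness bound in core-stable federated learning

### 5.1 Are the known bounds optimal?

Define
$$\tau=\min_S\max_{i\in S}u_i(d^S),\qquad \Lambda=\frac{err_m(\pi_g)}{\tau}\ \text{ evaluated at }\sigma^2=\mu_e/n_l.$$
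For selfish and for purely welfare altruistic clients, $\Lambda$ is the bound in Propositions 2 and 3 of [1], rewritten in our notation.

**Example 1** (The bounds can be beaten). Take two selfish clients with $x=(1,\frac12)$. Alone they have errors $1$ and $2$, and $\Lambda=14/9$. The global model with weights $(\frac35,\frac25)$ has errors $(1,\frac75)$, so it is stable with ratio $7/5$. Client-specific weights reach $6/5$.

**Example 2** (The bounds can be unattainable). Take $x=(1,1,1,\varepsilon)$, a complete network, and friendly welfare altruism with $w=\frac12$. Let $\varepsilon\to0$. Proposition 5 of [1] gives $10/9$. However, the small client's error is at least $b_m=5/3$. A large client obtains utility $3/2$ by leaving, so it stays only if its error is at most $4/3$. Every stable outcome thus has limiting ratio at least $5/4$.

### 5.2 Optimal egalitarian fairness bound

Write $b\vee L$ for the vector with entries $\max\{b_i,L\}$, and define
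$$L_i(S)=\max\{L\in[0,b_m]:u_i(b\vee L)\le u_i(d^S)\}.$$
This is the highest common floor on errors that client $i$ accepts before it prefers to leave with $S$.

**Theorem 1** (Exact bound, Appendix A.3). *For arbitrary sizes and utilities, a core-stable $\lambda$-fair outcome exists if and only if*
$$\lambda\ \ge\ \lambda^*:=\frac{b_m}{\min_S\max_{i\in S}L_i(S)}.\tag{3}$$
*For every such $\lambda$, the vector $b\vee(b_m/\lambda)$ is a core-stable outcome. It gives every client its least error among all $\lambda$-fair outcomes.*

The optimal outcome mixes each client's best weights $v^i$ with the uniform weights. For a given $\lambda$, it requires no knowledge of behaviors or friendships. With Gaussian means and noise, nonlinear or randomized translation-equivariant estimators cannot improve on (3).

**Corollary 1** (Appendix A.4). *Suppose that all clients are selfish, or that all are purely welfare altruistic.*

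*(a) $\lambda^*=\max\{1,b_m/\tau\}$.*

*(b) If $x_l\le1$, then $\lambda^*\le\max\{1,\Lambda\}$. The inequality is strict whenever $\Lambda>1$.*

*(c) For selfish clients with $x_l\ge1$, $\tau=1/x_l$. For selfish clients with $x_l\le1$, the minimum defining $\tau$ is attained at $\{1,\dots,k\}$ or $\pi_g\setminus\{k\}$ for some $k<N$. In this regime $\lambda^*=1$ whenever $H\ge1/(x_m(1+x_m))$.*

No comparable shortcut exists for altruists unless P = NP.

**Proposition 2** (Appendix A.5). *For purely welfare altruistic clients, computing $\lambda^*$ is NP-hard, even with two distinct sizes and $x_l=1$.*

Nevertheless, the worst-case effect of altruism has a closed form. For $c>0$ and $w\in(0,1]$, let $\Phi=\Phi(c,w)$ be the unique solution in $(c,1+2c]$ of
$$w(1+2c-\Phi)^2=4(1-w)(1+c)\,\Phi(\Phi-c).\tag{4}$$

**Theorem 2** (Exact worst case under friendly welfare altruism, Appendix A.6). *Consider all federations with $x_l\le c$ whose clients are friendly welfare altruistic with degree $w$, and in which $m\in F_i$ for every $i\ne m$. Over these federations,*
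$$\sup\lambda^*=\max\{1,\Phi(c,w)\}.$$
*The supremum is the same over complete networks. In particular, all these federations have a stable strictly fair outcome if and only if $w\le1-c^2$.*

The selfish case $w=1$ gives the constant $2c+1$ of [4]. In the regime of [1],
$$\Phi(1,w)=1+\frac{2w}{2-w+2\sqrt{(1-w)(1+2w)}}.$$
Corollary 3 of [1] uses the same network hypothesis, but concerns pure altruism as the total sample size tends to infinity. Theorem 2 applies to every finite federation.

**Proposition 3** (Strict fairness under friendly equal altruism, Appendix A.7). *Fix $c>0$ and $w\in(0,1)$. Every federation of friendly equal altruists with $x_l\le c$ and a complete network has $\lambda^*=1$ if and only if $w(1-c)\le1-3c$.*

### 5.3 Heterogeneous behaviors

Theorem 1 allows each client its own behavior. For each of the five behaviors, $u_i(b\vee L)=\sum_j\alpha_{ij}\max\{b_j,L\}$ for a probability vector $\alpha_i$ independent of $L$. To obtain $\alpha_i$, replace the maximum over a set of clients by the error of its smallest member. Since the $b_j$ are sorted, this sum equals $\max_{0\le k\le N}\big(L\sum_{j\le k}\alpha_{ij}+\sum_{j>k}\alpha_{ij}b_j\big)$. Hence
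$$L_i(S)=\min\left\{b_m,\ \min_k\frac{u_i(d^S)-\sum_{j>k}\alpha_{ij}b_j}{\sum_{j\le k}\alpha_{ij}}\right\},\tag{5}$$
where $k$ ranges over indices with a positive denominator. Equations (3) and (5) give the exact counterparts of Propositions 2–6 of [1], and they cover every mixture of those behaviors.

### 5.4 A single global model

Let $\kappa=n_l/n_m$.

**Theorem 3** (Appendix A.8). *Suppose $x_l\le1$, and consider the global model with weights $v_i=h_i/H$.*

*(a) It is core-stable for selfish clients. On a complete network, it is also core-stable when all clients follow any one of the four altruistic behaviors.*

*(b) Its error ratio is at most that of FedAvg, and equals*
$$\lambda_G=\frac{H+1-2h_m}{H+1-2h_l}\le\frac{3\kappa+1}{\kappa+3}.$$

*(c) Let the clients be selfish and $x_l=1$, the value at which $\Lambda$ is computed. Then $\lambda_G<\Lambda$ unless all sizes are equal, and $\lambda_G-\lambda^*<1/(\kappa+1)$. With two distinct sizes, no stable global model has ratio below $\lambda_G$.*

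*Consequently, over selfish federations with $x_l\le1$ and size ratio $\kappa$, the worst-case optimum for global models is exactly $(3\kappa+1)/(\kappa+3)$.*

The comparison with $\Lambda$ cannot extend to all $x_l<1$. Appendix A.9 gives selfish federations in which no stable global model is $\Lambda$-fair.

Corollary 2 of [1] obtains strict fairness for equal sizes. The sharp range is as follows.

**Proposition 4** (Appendix A.10). *Fix $c\in(0,1]$ and $\kappa\ge1$. Every selfish federation with sizes in $[c/\kappa,c]$ has a stable strictly fair global model if and only if*
$$\kappa\le2-c\quad\text{and}\quad\kappa(1-c)\le1+c.$$

## 6 Evaluation

We evaluate the formulas on the dataset sizes $\{100,50,40,20\}$ used in [1], taking $\mu_e/\sigma^2=100$. Here $H=9/7$ and $b_m=445/324$.

| Rule or bound | Behavior | Error ratio |
|---|---|---|
| FedAvg | selfish | $89/47\approx1.894$ |
| Bound $\Lambda$ of [1] | selfish | $712/441\approx1.615$ |
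| Global model of Theorem 3 | selfish | $41/27\approx1.519$ |
| Optimum $\lambda^*$ | selfish | $445/324\approx1.373$ |
| Optimum $\lambda^*$ | friendly welfare, $w=\frac12$, complete network | $1$ |

For $w=1,\ 0.9,\ 0.75,\ 0.5$, the worst case $\Phi(1,w)$ is approximately $3,\ 1.834,\ 1.530,\ 1.286$. A weight of one tenth on the worst-off friend already removes more than half of the worst-case excess over 1.

## 7 Discussion and Limitations

**Global models.** For a single global model, $\lambda^*$ is only a lower bound. We determine the selfish worst case and some families of instances exactly. The optimum on a general instance remains open.

**Leveling down.** The outcome in Theorem 1 already gives the smallest client its best possible error. Lowering $\lambda$ can therefore only raise other clients' errors. This is a known drawback of parity objectives [7].

**Other tasks and deviations.** Our formulas concern mean estimation with known $\mu_e/\sigma^2$. Theorem 1 holds unchanged if departing groups use another fixed averaging rule. The sharp constants depend on their using FedAvg.

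## 8 Conclusion

With client-specific weights, the best egalitarian fairness compatible with core stability is given exactly by (3), and one explicit family of outcomes attains it for all behaviors. The worst case is known in closed form for friendly welfare altruists who care about the smallest client. It is also known for selfish clients with $x_l\le1$ who share one model.

## References

[1] J. Gao, Z. Wang, X. Zhao, X. Yao, X. Wei. Does egalitarian fairness lead to instability? The fairness bounds in stable federated learning under altruistic behaviors. *NeurIPS*, 2024.

[2] K. Donahue, J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. *AAAI*, 2021.

[3] K. Donahue, J. Kleinberg. Optimality and stability in federated learning: A game-theoretic approach. *NeurIPS*, 2021.

[4] K. Donahue, J. Kleinberg. Fairness in model-sharing games. *ACM Web Conference*, 2023.

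[5] T. Li, S. Hu, A. Beirami, V. Smith. Ditto: Fair and robust federated learning through personalization. *ICML*, 2021.

[6] R. DerSimonian, N. Laird. Meta-analysis in clinical trials. *Controlled Clinical Trials* 7, 1986.

[7] B. Erraji, M. Perrot, A. Bellet. Loss gap parity for fairness in heterogeneous federated learning. *AISTATS*, 2026. arXiv:2603.29818.

[8] N.-T. Nguyen, A. Rey, L. Rey, J. Rothe, L. Schend. Altruistic hedonic games. *AAMAS*, 2016.

[9] A. M. Kerkmann, J. Rothe. Altruism in coalition formation games. *IJCAI*, 2020.

[10] J. Rothe, I. Schlotter. Solving four open problems about core stability in altruistic hedonic games. *EPTCS* 437, 2025.

## A Appendix

### A.1 Errors after a deviation

**Lemma 2.** *Let $S$ be any nonempty coalition, with smallest member $k$.*

*(a) $\max_{i\in S}err_i(S)=err_k(S)\ge1+(1-2h_k)/H_S$. The inequality is strict if the sizes in $S$ are not all equal.*

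*(b) For any weights $v$ supported on $S$, $\sum_{i\in S}E_i(v)\ge\sum_{i\in S}\big(1+(1-2h_i)/H_S\big)=|S|+|S|/H_S-2$.*

*(c) If $i\in S$, $j\notin S$ and $z=x_j$, then*
$$err_i(S)-err_i(S\cup\{j\})=\frac{z}{(X_S+z)^2}\left[1-2x_i+2r_S-z+\frac{z(1-2x_i+r_S)}{X_S}\right].\tag{6}$$

**Proof.** Cauchy–Schwarz gives $\sum_{j\in S}v_j^2/h_j\ge1/H_S$. Summing (1) over $S$ proves (b).

For (a), the first equality follows from (2). Since $h_j/x_j\le h_k/x_k$ for $j\in S$, we have $x_k/X_S\le h_k/H_S$, strictly if the sizes differ. Insert both bounds in (1).

For (c), put $\beta=1-2x_i$ and $X=X_S$. By (2), the difference is
$$\frac{\beta+r_S}{X}-\frac{(\beta+r_S)X+\beta z+z^2}{(X+z)^2},$$
which simplifies to (6). ∎

### A.2 Proof of Proposition 1

If all sizes are at most $1/3$, the bracket in (6) is positive. Hence $err_i(\pi_g)\le d_i^S$ for all $i$ and $S$, and monotonicity of the utilities gives stability.

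Now let $c>1/3$. Take two clients of size $c$ and $2M$ clients of size $T/(2M)$. The network is a perfect matching that pairs the two large clients. Write $j'$ for the partner of $j$, and put $\Delta_j=err_j(\pi_g\setminus\{j'\})-err_j(\pi_g)$.

If a global model $v$ is stable against every singleton, then $E_j(v)\le err_j(\pi_g)+\Delta_j$ for all $j$. FedAvg minimizes the convex function $\sum_jx_jE_j(v)$ subject to $\sum_jv_j=1$, because all its partial derivatives equal 2 there. Stability therefore requires $\sum_jx_j\Delta_j\ge0$.

Fix $T$ and let $M\to\infty$. By (6), the small clients contribute $O(1/M)$ to this sum. For a large client, the factor before the bracket in (6) is $c/(2c+T)^2$, and the bracket tends to
$$1-3c+2r+\frac{c(1-2c+r)}{c+T},\qquad r=\frac{c^2}{c+T}.$$
This is negative for large $T$. For such $T$ and large $M$ the sum is negative, so no global model is stable. ∎

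### A.3 Proof of Theorem 1

By Lemma 1, $d^S\ge b$. The set defining $L_i(S)$ is thus a closed interval containing $[0,b_l]$. In particular, $1\le\lambda^*<\infty$. Fix $\lambda\ge1$ and put $L=b_m/\lambda$.

*The vector $b\vee L$ is a $\lambda$-fair outcome.* The uniform weights $\bar v$ give all clients the same error $\bar e$, and $\bar e\ge b_m$. If $b_i\ge L$, give client $i$ the weights $v^i$. Otherwise give it
$$(1-t_i)v^i+t_i\bar v,\qquad t_i=\sqrt{\frac{L-b_i}{\bar e-b_i}}\in(0,1].$$
By (1), its error is $b_i+t_i^2(\bar e-b_i)=L$. All errors lie in $[L,b_m]$, so the outcome is $\lambda$-fair.

*It is the least such outcome.* Any $\lambda$-fair outcome $e$ has $e_i\ge b_i$ and $e_i\ge e_m/\lambda\ge L$. Thus $e\ge b\vee L$.

Lowering errors preserves stability. So a stable $\lambda$-fair outcome exists if and only if $b\vee L$ is stable. This holds if and only if every $S$ has a member with $L\le L_i(S)$, which is (3). ∎

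*Nonlinear estimators.* The lower bound used only $e\ge b$. Suppose the means and noise are Gaussian, with noise variance $\mu_e$. The centered residual $R=\sum_jv^i_j\hat\theta_j-\theta_i$ has covariance $\sigma^2(v^i_j/h_j-\mathbf 1_{j=i})=\sigma^2(1-h_i)/H$ with each sample of each client $j$. It is therefore independent of the vector of differences between samples. A translation-equivariant estimator equals $\sum_jv^i_j\hat\theta_j$ plus a function $Z$ of these differences and of independent randomness. Its error is $b_i+\mathbb E Z^2/\sigma^2\ge b_i$.

### A.4 Proof of Corollary 1

(a) For these behaviors, $u_i(b\vee L)=\max\{u_i(b),L\}$. Hence $L_i(S)=\min\{b_m,u_i(d^S)\}$, and (3) gives the claim.

(b) Fix $S$. At $\sigma_0^2=\mu_e/n_l$, the value $\max_{i\in S}u_i(d^S)$ equals $d_j^S$ for some client $j$. This $j$ is a member of $S$ in the selfish case and a friend of a member in the altruistic case. So $d_j^S\le\max_{i\in S}u_i(d^S)$ for every $\sigma^2$.

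In the original units, $err_m(\pi_g)/d_j^S$ is a ratio of positive affine functions of $\sigma^2$, and is therefore monotone on $[0,\sigma_0^2]$. At $0$ it is the fraction of all samples held by the coalition of $j$, which is below 1. At $\sigma_0^2$ it is at most $\Lambda$. Thus $err_m(\pi_g)/\tau\le\max\{1,\Lambda\}$ on the whole interval.

Finally, $v^m_m>h_m/H\ge x_m/X_{\pi_g}$, so FedAvg differs from $v^m$ and $b_m<err_m(\pi_g)$. Apply (a).

(c) Let $k$ be the smallest member of $S$. By Lemma 2(a), $err_k(S)\ge1$ if $x_k\le1$. If $x_k>1$, it gives $err_k(S)\ge1+(1-2h_k)/h_k=1/x_k$. For $x_l\ge1$, the minimum is therefore $1/x_l$, attained at $\{l\}$.

For $x_l\le1$, the bracket in (6) with $i=k$ is nonnegative, because $r_S\ge x_k$ and $z,x_k\le1$. So adding clients of lower index never raises the largest error. If $k<N$, enlarge $S$ to $\{1,\dots,k\}$. If $k=N$, enlarge it until one client is missing.

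In this regime $\tau\ge1$. Also, $b_m\le1$ is equivalent to $H\ge(1-h_m)^2/h_m=1/(x_m(1+x_m))$. ∎

### A.5 Proof of Proposition 2

Let $G$ be a graph with $n$ vertices, none isolated. Computing its independence number $\alpha(G)$ is NP-hard. Create a client of size 1 for each vertex, a further client $z$ of size 1, and a client $m$ of size $y=1/(n+2)$. The network is $G$ together with the edge $zm$.

By (2), a client of size 1 has error 1 in any coalition without $m$. In a coalition of $m$ and $j$ clients of size 1, its error is $1-y(1-y)/(j+y)^2$. The error of $m$ always exceeds 1.

If $z\in S$, then $u_z(d^S)>1$. If $m\in S$ and $z\notin S$, then $u_m(d^S)=1$. If $S$ consists of vertices and contains an edge, an endpoint has utility at least 1. In the remaining case $S$ is an independent set of $G$, and all friends of its members lie in $C$ together with $m$. Therefore
$$\tau=1-\frac{y(1-y)}{(n+1-\alpha(G)+y)^2}.$$
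Since $H\le(n+2)/2\le1/(y(1+y))$, we have $b_m\ge1>\tau$. So $\lambda^*=b_m/\tau$, and this value determines $\alpha(G)$. ∎

### A.6 Proof of Theorem 2

On $[c,1+2c]$, the left side of (4) decreases strictly to 0, and the right side is nondecreasing from 0. So $\Phi$ is well defined. Put
$$h=\frac c{1+c},\qquad\gamma=\frac{1-w}w,\qquad D=\frac{\Phi-c}{1+c}=\Phi(1-h)-h\in(0,1].$$
Equation (4) says that $(1-D)^2=4\gamma\Phi D$. Hence, for $0<s<1$,
$$D-s+\frac{\gamma\Phi s^2}{1-s}=\frac D{1-s}\Big(1-\frac{1+D}{2D}\,s\Big)^2\ge0.\tag{7}$$
It follows that
$$\Phi=\sup_{0<s<1}R(s),\qquad R(s)=\frac{h+s}{1-h+\gamma s^2/(1-s)}.\tag{8}$$
The supremum is attained at $s=2D/(1+D)$ if $w<1$, and is approached as $s\to1$ if $w=1$.

**Upper bound.** Let $\lambda=\max\{1,\Phi\}$, $L=b_m/\lambda$ and $e=b\vee L$. We show that $e$ is stable. If $m\in S$, then $u_m(e)=b_m\le d_m^S\le u_m(d^S)$.

Otherwise let $k$ be the smallest member of $S$. Since $m\in F_k$,
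$$u_k(e)=w\max\{b_k,L\}+(1-w)b_m,\qquad u_k(d^S)\ge w\,err_k(S)+(1-w)\,err_m(C).$$
If $b_k\ge L$, we are done because $d^S\ge b$. It remains to prove
$$b_m\le\lambda\big[err_k(S)+\gamma\,(err_m(C)-b_m)\big].\tag{9}$$

Let $t=(1-h_m)^2\in(0,1)$ and $s=H_S/H$. We have $b_m\le1+t/H$. Lemma 1, applied to the clients of $C$, gives $err_m(C)-b_m\ge t(1/H_C-1/H)$. Use these bounds and Lemma 2(a), and multiply by $H_S$. Then (9) follows from
$$(\lambda-1)H_S+\lambda(1-2h_k)+t\Big(\frac{\gamma\lambda s^2}{1-s}-s\Big)\ge0.$$
Since $\lambda\ge1$, $H_S\ge h_k$ and $h_k\le h$, the first two terms sum to at least
$$\lambda-(\lambda+1)h_k\ge\lambda(1-h)-h\ge D.$$
The whole expression is therefore at least $(1-t)D+t\big(D-s+\gamma\Phi s^2/(1-s)\big)$, which is nonnegative by (7).

**Lower bound.** We may assume $\Phi>1$. On a complete network, take one client $l$ of size $c$, $M$ clients of size $y\le c$, and one client $m$ of size $\varepsilon\to0$. Let $S=\{l\}$.

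In the limit, $H_C=My/(1+y)$, and such values are dense in $(0,\infty)$. By (8), we can choose $M$ and $y$ so that $s=h/H$ has $R(s)>1$, with $R(s)$ as close to $\Phi$ as we wish. Also in the limit,
$$b_m=1+\frac1H,\qquad err_m(C)=1+\frac1{H_C},\qquad R(s)=\frac{b_m}{1/c+\gamma\,(err_m(C)-b_m)}.$$
Since $R(s)>1$, we have $1/c<err_m(C)$. Thus $m$ has the largest error in $d^S$ for small $\varepsilon$, and $u_l(d^S)=w/c+(1-w)err_m(C)$. As $u_l(b\vee L)\ge wL+(1-w)b_m$, we obtain
$$L_l(S)\le1/c+\gamma\,(err_m(C)-b_m).$$
Theorem 1 gives $\liminf_{\varepsilon\to0}\lambda^*\ge R(s)$.

**Threshold.** If $c\ge1$, then $\Phi>1$ and $w>1-c^2$. If $c<1$, evaluate both sides of (4) at 1. This shows that $\Phi\le1$ exactly when $4wc^2\le4(1-w)(1-c^2)$, that is, when $w\le1-c^2$. ∎

### A.7 Proof of Proposition 3

By Theorem 1, $\lambda^*=1$ exactly when every $S$ has a member with $u_i(d^S)\ge b_m$.

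**Sufficiency.** The hypothesis forces $c<1/3$. With $p_0=1+1/c>4$, it reads $w\le(p_0-4)/(p_0-2)$. It therefore implies
$$(1-w)(p_0-4)\ge2w,\qquad 1-2/p_0\ge w.\tag{10}$$

Let $k$ be the smallest member of $S$. Put $s=H_S/H$, $p=|S|/H_S$ and $q=|C|/H_C$. Then $p,q\ge p_0$, $h_k\le1/p$ and $N/H=sp+(1-s)q$. Lemma 2(a) and (b) give
$$H\,(u_k(d^S)-1)\ge G(q):=\frac{w(1-2/p)}s+(1-w)\frac{p+q-4}{sp+(1-s)q}.$$
Since $b_m\le1+1/H$, it suffices to show $G(q)\ge1$.

If $q\le p$, the last denominator is at most $p$. So by (10),
$$G(q)\ge1+\frac{(1-w)(q-4)-2w}{p}\ge1.$$
For fixed $s$ and $p$, the function $G$ is monotone on $[p,\infty)$. We have just shown $G(p)\ge1$. By (10) and Cauchy–Schwarz,
$$G(\infty)=\frac{w(1-2/p)}s+\frac{1-w}{1-s}\ge\frac{w^2}s+\frac{(1-w)^2}{1-s}\ge1.$$
This covers $q>p$.

**Necessity.** Take $K$ clients of size $c$ and one of size $\varepsilon\to0$. Put $a=1/c$ and $J=\lfloor\sqrt K\rfloor$, and let $S$ consist of $K-J$ large clients. In the limit, $b_m-1=(a+1)/K$, and every $i\in S$ has
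$$u_i(d^S)-1=\frac{w(a-1)}{K-J}+(1-w)\frac{2(a-1)+(a+1)/J}{K+1}.$$
Multiply by $K$ and let $K\to\infty$. Stable strict fairness requires $(2-w)(a-1)\ge a+1$, which is $w(1-c)\le1-3c$. ∎

### A.8 Proof of Theorem 3

By (1), the model has errors $e_i=1+(1-2h_i)/H$.

(a) Fix $S$ and put $\Delta=d^S-e$. Every $1-2h_i$ is nonnegative, and $H_S,H_C\le H$. By Lemma 2, the smallest members of $S$ and of $C$ have $\Delta_i\ge0$. Both $\sum_S\Delta_i$ and $\sum_C\Delta_i$ are also nonnegative.

In particular $\Delta_m\ge0$, so the deviation lowers neither the largest error nor the mean error. The smallest member of $S$ therefore does not gain if it is selfish or friendly altruistic.

Under pure welfare altruism, no member other than $m$ gains. If $S=\{m\}$, the worst-off friend of $m$ under $e$ is the smallest member of $C$, so $m$ does not gain either.

Under pure equal altruism, choose $i\in S$ with least $\Delta_i$. Then $\Delta_i\le|S|^{-1}\sum_S\Delta_j\le\sum_{\pi_g}\Delta_j$. So $\sum_{j\ne i}\Delta_j\ge0$, and $i$ does not gain.

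(b) The ratio $e_m/e_l$ is $\lambda_G$. For this model and for FedAvg, the ratios exceed 1 by
$$\frac{2(x_l-x_m)}{(1+x_m)\big((1+x_l)H+1-x_l\big)}\qquad\text{and}\qquad\frac{2(x_l-x_m)}{X_{\pi_g}+1+r_{\pi_g}-2x_l},$$
respectively. The first is no larger, since $(1+x_l)H\ge X_{\pi_g}$ and $r_{\pi_g}\le x_l$.

Next, $H\ge h_l+h_m$ gives $\lambda_G\le(1+\delta)/(1-\delta)$, where
$$\delta=h_l-h_m=\frac{\kappa-1}{\kappa/x_l+x_l+\kappa+1}\le\frac{\kappa-1}{2\kappa+2}.$$
This proves the bound. Equality holds for $N=2$ and $x_l=1$.

(c) Here $h_l=1/2$ and $\tau=1$, so $\lambda_G=e_m$ and $\Lambda=err_m(\pi_g)$. Lemma 2(a) gives the strict comparison. Moreover,
$$\lambda^*\ge b_m=\lambda_G-h_m+h_m^2/H,\qquad h_m=1/(\kappa+1).$$

Now suppose there are two sizes, and let $v$ be a stable global model. Every large client has $E_i(v)\le1=e_i$, since otherwise it would leave alone. Lemma 2(b) gives $\sum_iE_i(v)\ge\sum_ie_i$. Some small client thus has error at least $e_m$, so the ratio is at least $\lambda_G$.

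The final claim follows from (a), (b) and the case $N=2$, $x_l=1$. It is immediate when $\kappa=1$. ∎

### A.9 The selfish bound $\Lambda$ can be unattainable by global models

Fix $c<1/32$. Take $K$ selfish clients of size $c$ and $K^2$ of size $c/K$, and let $K\to\infty$. Using (2), and the coalition $\pi_g\setminus\{m\}$ to bound $\tau$, we get
$$\Lambda\le1+\frac3{4K},\qquad\tau\le1+\frac{1/(2c)+1/4+o(1)}K.$$
A stable $\Lambda$-fair global model has $\min e\le\tau$. Hence
$$\max e-\min e\le\frac{3/4+o(1)}K,\qquad\max e\le1+\frac{1/(2c)+1+o(1)}K.$$

Let $t$ be the total weight of the large clients. The mean errors of the two groups differ by $2t/K-2(1-t)/K^2$, so $t\le3/8+o(1)$. By (1), $h_j\le x_j$ and Cauchy–Schwarz, the mean error of the small clients is at least
$$1+\frac{t^2+(1-t)^2}{Kc}-\frac2{K^2}\ge1+\frac{17/(32c)-o(1)}K.$$
For large $K$ this contradicts the bound on $\max e$, because $1/(32c)>1$. ∎

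### A.10 Proof of Proposition 4

Put $\omega(x)=1/x-1$. By (1), a global model is strictly fair only for uniform weights. The common error is then $1+N^{-2}\sum_j\omega(x_j)$.

For a coalition $S$, let $\langle\cdot\rangle$ denote the average over $S$. Put $\bar x=\langle x\rangle$, $y=\min_{i\in S}x_i$ and $r=r_S$. By (2), $S$ fails to block exactly when
$$\frac1{N^2}\sum_j\omega(x_j)\le\frac{1+r-2y}{|S|\,\bar x}.\tag{11}$$

**Sufficiency.** The condition $\kappa\le2-c$ is equivalent to $\omega(c/\kappa)\le2\omega(c)$. Thus every client has $0\le\omega(x_j)\le2\langle\omega\rangle$. With $p=|S|/N$, the left side of (11) is at most $p(2-p)\langle\omega\rangle/|S|\le\langle\omega\rangle/|S|$. It remains to prove
$$\bar x\langle\omega\rangle+1-r\le2(1-y).\tag{12}$$

First, $x(1-x)/(1+x)\le y$ for $0<x\le c$. For $c\le2/5$ the left side increases on $(0,c]$, and the claim follows from $\kappa(1-c)\le1+c$. For $c>2/5$ it follows from $y\ge c/(2-c)>1/4$. Consequently, for $x\in[y,c]$,
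$$y\,\omega(x)+\frac{x(1-x)}y-2(1-y)=\frac{x-y}{xy}\big[x(1-x)-y(1+x)\big]\le0.$$
Averaging over $S$ gives
$$y\langle\omega\rangle+\frac{\bar x(1-r)}y\le2(1-y).\tag{13}$$

Second, $\bar x\ge c/(2-c)\ge c^2$. Therefore
$$y\langle\omega\rangle=1-y-\Big\langle\frac{x-y}x\Big\rangle\le1-y-\frac{\bar x-y}c\le1-y-\frac{c(\bar x-y)}{\bar x}\le1-r,$$
where the last step uses $r-y=\langle x(x-y)\rangle/\bar x$. The left side of (13) minus the left side of (12) equals $(\bar x-y)\big((1-r)/y-\langle\omega\rangle\big)\ge0$. This proves (12).

**Necessity.** Assume $\kappa>1$, since both conditions hold at $\kappa=1$.

Take $K$ clients of size $c$ and one of size $c/\kappa$, and let $S$ be the large clients. Then (11) reads $\omega(c/\kappa)\le(2+1/K)\,\omega(c)$. Letting $K\to\infty$ gives $\kappa\le2-c$.

Next let $S$ omit a single client. Let a rational fraction $p\in(0,1)$ of its members have size $c$, and the rest size $y=c/\kappa$. As $|S|\to\infty$, (11) forces (12), which here reads
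$$\frac{p(1-p)(c-y)^2}{cy}\le2p(c-y)+\frac{p(1-p)(c-y)^2}{\bar x}.$$
Divide by $p(c-y)$ and let $p\to0$. We get $(c-y)(1-c)\le2cy$, which is $\kappa(1-c)\le1+c$. ∎
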